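# Self-Infimal Prices in Integer Vector Optimization: Strong Duality and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the linear duality theorem of Löhne and Tammer extends to integer problems when the dual variables are themselves taken from the lattice of self-infimal sets. The ordering cone is closed and convex with nonempty interior. The primal problem minimizes the vector cost of producing a given stock by indivisible activities, each with nonzero output. Every integer linear vector program can be written in this form. The dual problem has one variable per good and one linear inequality per activity. We prove strong duality whenever the dual side conditions of the linear relaxation can be met for two different normalized weights. One weight, which suffices for continuous problems, does not suffice here. For every ordering cone that is not a half-space and every analytic set $G\subseteq[0,1]^k$, we construct a production problem with exactly one such weight, with costs affine in $t\in[0,1]^k$, whose duality gap vanishes precisely for $t\in G$. No other sets $G$ can occur. For the cone $\mathbb R^2_+$ and rational data, deciding whether the gap of a production problem vanishes is $\Sigma^1_1$-complete.

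## 1 Introduction

Linear programming duality attaches a price to each good. Three features make these prices useful:

- The value of a bundle of goods is the sum of the prices of its units.
- Dual feasibility amounts to one linear inequality for each activity.
- Under a mild feasibility assumption, the best bound obtained from prices is the optimal value.

When activities are indivisible, real prices lose the third feature. We ask whether all three can be kept by taking the prices from the complete lattice $\mathcal I$ of self-infimal sets, which Löhne and Tammer [12] introduced as an image space for vector optimization. Three lines of earlier work bear on this question.

The first gives up additivity. In subadditive duality (see Wolsey [18]) the dual variable is a function on all bundles. Multiobjective versions are due to Klamroth, Tind and Zust [9] and to Dunbar, Sinha and Schaefer [3]. The set-valued dual in [3] is shown to be strong at supported solutions.

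The second is the lattice approach itself [12, 7, 6]. Theorem 7.5 of [12] gives strong duality for continuous linear vector programs as soon as the dual side conditions can be met for one weight. Its multipliers are real vectors, and the optimal values correspond to convex sets. However, $\mathcal I$ also has nonconvex elements, for which $U\oplus U$ differs from $2\odot U$. Its addition can therefore distinguish repeating an activity from scaling it.

The third concerns sums of sets. Trnková [17] represented commutative semigroups by subsets of infinite powers of $\mathbb N$. Engberg and Winskel [4] attached to each Petri net an ordered monoid of sets of its markings. Jeż and Okhotin [8] proved that solvability of additive equations over sets of integers, with ultimately periodic constants, is $\Sigma^1_1$-complete (see also Halpern [5]). In our setting the space is finite dimensional and fixed in advance, sums are closed upward and topologically, and the only constants are single vectors.

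We obtain two main results. Two admissible weights, in the sense of Definition 3.2, imply strong duality (Theorem 4.1). With one admissible weight, the set of parameters without duality gap can be any analytic set (Theorem 6.1). Both results concern cones that are not half-spaces. Thus the theorem of [12] extends to integer problems under a slightly stronger hypothesis. Under its original hypothesis, no Borel condition on the costs characterizes strong duality for production problems.

Section 2 collects known facts. Section 3 introduces the dual pair, and Section 4 proves strong duality. Section 5 describes analytic sets by conditions on sets of integers. Section 6 turns these conditions into dual side conditions.

## 2 Preliminaries

Let $C\subsetneq\mathbb R^q$ be a closed convex cone and fix $c\in\operatorname{int}C$. The *weights* are the elements of the compact convex set
$$B_c:=\{w\in\mathbb R^q\mid \langle w,c\rangle=1,\ \langle w,y\rangle\ge0\text{ for all }y\in C\}.$$
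Distinct weights are linearly independent. There is only one weight exactly when $C$ is a half-space. We write $\mathbb N=\{0,1,\dots\}$.

Let $\mathcal F$ be the family of sets $U\subseteq\mathbb R^q$ with $U=\operatorname{cl}(U+C)$. It is ordered by $\supseteq$ and has the addition $U\oplus V=\operatorname{cl}(U+V)$, with neutral element $C$. For $X\subseteq\mathbb R^q$, the infimal set $\operatorname{Inf}X$ is the boundary of $\operatorname{cl}(X+C)$. If this closure is $\emptyset$ or $\mathbb R^q$, the infimal set is $\{+\infty\}$ or $\{-\infty\}$, respectively. The infimal sets form the space $(\mathcal I,\oplus,\preccurlyeq)$. The supremal set $\operatorname{Sup}X$ is defined symmetrically, and $\operatorname{Max}X$ is the set of weakly maximal points.

**Proposition 2.1** ([12, Section 3]) *The map $\operatorname{Inf}:\mathcal F\to\mathcal I$ is an isomorphism for addition and order. Both spaces are complete lattices. The supremum of a nonempty family is its intersection in $\mathcal F$, and the supremal set of its union in $\mathcal I$.*

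We state problems in $\mathcal I$ and calculate in $\mathcal F$. For $a\in\mathbb N^m$ and $U=(U_1,\dots,U_m)$, let $\langle a,U\rangle$ be the $\oplus$-sum in which $U_i$ occurs $a_i$ times. The empty sum is the neutral element.

A subset of a Euclidean space is *analytic* if it is the projection of a Borel subset of the product with a Polish space. Analytic sets are closed under countable intersections, and $[0,1]$ has analytic subsets that are not Borel.

We use the following normal form for *effectively analytic* (lightface $\Sigma^1_1$) sets $G\subseteq[0,1]^k$. There is a decidable set $\mathcal T$ of finite sequences of pairs $(a_l,r_l)\in\mathbb N\times(\mathbb Q\cap[0,1])^k$. A point $t\in[0,1]^k$ lies in $G$ if and only if some infinite sequence has all its initial segments in $\mathcal T$ and satisfies $\|r_l-t\|_\infty\le2^{-l}$ for all $l\ge1$.

**Proposition 2.2** (see [15, Chapters 3 and 4])

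(i) *Every analytic $G\subseteq[0,1]^k$ is a section $\{t\mid(t,t_0)\in G'\}$ of an effectively analytic set $G'\subseteq[0,1]^{k+1}$.*

(ii) *For $k=0$, it is $\Sigma^1_1$-hard to decide, from a decision procedure for $\mathcal T$, whether $G\neq\emptyset$.*

Part (ii) is Kleene's theorem on infinite branches of computable trees.

## 3 A dual pair with $\mathcal I$-valued prices

Let $A,E\in\mathbb N^{m\times n}$, $b\in\mathbb N^m$ and $M\in\mathbb R^{q\times n}$. There are $m$ goods and $n$ activities. Activity $j$ consumes the column $E_j$, produces $A_j$ and costs $M_j$. *We assume throughout that no column of $A$ is zero.*

A *run* starts with the stock $0\in\mathbb N^m$ and performs finitely many activities in succession. Activity $j$ can be performed at a stock $s\ge E_j$ and leads to the stock $s-E_j+A_j$. In other words, a run is a firing sequence of a Petri net. Let $S\subseteq\mathbb N^n$ consist of the vectors that count the activities in runs with final stock $b$. The primal problem is
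$$\text{(IP)}\qquad \bar P:=\operatorname{Inf}M[S].$$
Every $x\in S$ satisfies $(A-E)x=b$. For $E=0$ we have $S=\{x\in\mathbb N^n\mid Ax=b\}$. We assign to (IP) the dual problem
$$\text{(ID)}\qquad\begin{cases}\bar D:=\operatorname{Sup}\bigcup_{U\in T}\langle b,U\rangle,\\[2pt] T:=\{U\in\mathcal I^m\mid \langle A_j,U\rangle\preccurlyeq\langle E_j,U\rangle+M_j,\ j=1,\dots,n\}.\end{cases}$$
In $\mathcal F$ the side conditions read
$$\langle E_j,U\rangle+M_j\subseteq\langle A_j,U\rangle,\qquad j=1,\dots,n. \tag{1}$$
They always have the solution $U_1=\dots=U_m=\mathbb R^q$. The two optimal values correspond to
$$\bar p:=\operatorname{cl}(M[S]+C),\qquad \bar d:=\bigcap\{\langle b,U\rangle\mid U\in\mathcal F^m\text{ satisfies (1)}\}.$$

**Proposition 3.1** *Weak duality holds, that is, $\bar D\preccurlyeq\bar P$.*

*Proof.* Suppose activity $j$ leads from $s$ to $s'$. Adding $\langle s-E_j,U\rangle$ to (1) gives $\langle s,U\rangle+M_j\subseteq\langle s',U\rangle$. Since $0\in\langle0,U\rangle$, induction along a run gives $M[S]\subseteq\langle b,U\rangle$. Hence $\bar p\subseteq\bar d$. $\square$

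**Definition 3.2** *A weight $w\in B_c$ is* admissible *if $(A-E)^Tu\le M^Tw$ for some $u\in\mathbb R^m$.*

An admissible weight exists exactly when the dual feasible set $T_c$ of [12, Theorem 7.5] is nonempty for the linear relaxation $(A-E)x=b$, $x\ge0$.

**Remark 3.3** Every integer program with constraints $\tilde Ax=\tilde b$, $x\in\mathbb N^n$ and objective $\tilde Mx$ has the form (IP), whatever the signs of the integer data $\tilde A,\tilde b$. Use goods $i^+,i^-$ for the positive and negative parts of the $i$-th coordinate, and a further good $o$. The target is one unit of $o$. The activities are as follows:

- A free activity without input produces $o$ and $-\tilde b$.
- Activity $j$ consumes $o$ and produces $o$ and $\tilde A_j$, at cost $\tilde M_j$.
- For each $i$, a free activity turns $o,i^+,i^-$ into $o$.

The attainable costs are exactly those of the integer program. If $\tilde A^Tu\le\tilde M^Tw$, the prices $u_i,-u_i,\tilde b^Tu$ for $i^+,i^-,o$ show that $w$ is admissible.

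**Remark 3.4** Let $E=0$ and let $U$ be a solution of (1) consisting of convex sets. Multiplying (1) by $x_j$ and adding gives $Mx\in\langle b,U\rangle$ for every real $x\ge0$ with $Ax=b$. So convex prices cannot improve on the linear relaxation.

## 4 Strong duality

The following proof uses a variant of the unfolding of a Petri net [16]. It also uses rapidly growing coefficients, as in the aggregation of integer equations [13]. A small displacement in direction $c$, which the closure in $\oplus$ removes, bounds the multiplicities that these coefficients have to separate.

**Theorem 4.1** *If two different weights are admissible, then $\bar D=\bar P$. Moreover, for every bounded set $\Omega\subseteq\mathbb R^q$ there is a single solution $U\in\mathcal F^m$ of* (1) *with*
$$\langle b,U\rangle\cap\Omega=\bar p\cap\Omega .$$
*If in addition $S\ne\emptyset$, then $\bar P\subseteq\mathbb R^q$ and* "Sup" *in* (ID) *can be replaced by* "Max".

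*Proof.* (i) *Normalization.* Let $w_1\ne w_2$ be admissible, with corresponding vectors $u_1,u_2$. Choose $H\in\mathbb R^{q\times m}$ with $H^Tw_1=u_1$ and $H^Tw_2=u_2$. Replace $M$ by $M-H(A-E)$ and each $U_i$ by $U_i-H_i$. This preserves (1) and translates all objective values by $-Hb$. We may therefore assume
$$M^Tw_1\ge0,\qquad M^Tw_2\ge0. \tag{2}$$
Choose $e\in\mathbb R^q$ with $\langle w_1,e\rangle=1$ and $\langle w_2,e\rangle=-1$. Fix $R>0$ and let
$$\Omega_R:=\{y\mid\langle w_1,y\rangle<R,\ \langle w_2,y\rangle<R\}.$$

(ii) *Events and tokens.* A *token* is a label attached to a good. The *type* of a finite multiset of tokens is the vector in $\mathbb N^m$ that counts its goods.

We construct *events* $l=1,2,\dots$. Event $l$ consists of an activity $j(l)$ and a multiset $\iota_l$ of previously created tokens, of type $E_{j(l)}$. It creates new tokens $(l,1),\dots,(l,s_l)$ of total type $A_{j(l)}$. By our standing assumption $s_l\ge1$. A token may occur in any number of the multisets $\iota_l$.

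We begin without tokens and proceed in rounds. Each round appends one event for every possible pair of an activity and a multiset of tokens that exist at the start of the round. Every round is finite, and every pair that ever becomes possible is used infinitely often. If there are no events at all, the sets $U_i$ below are empty and the argument is unchanged.

(iii) *The prices.* Order the tokens lexicographically. For the tokens $(l,s)$ with $s\ge2$, successively choose numbers
$$\lambda_{l,s}\ \ge\ R+R\sum_{(l',s')<(l,s),\ s'\ge2}l'\,\lambda_{l',s'}. \tag{3}$$
Define a map $y$ from tokens to $\mathbb R^q$, extended additively to multisets, by
$$y(l,s):=\tfrac1l c+\lambda_{l,s}e\quad(s\ge2),\qquad y(l,1):=\tfrac1l c+M_{j(l)}+y(\iota_l)-\sum_{s\ge2}\lambda_{l,s}e .$$
Let $X_i$ be the set of points $y(\sigma)$ with $\sigma$ a token of good $i$, and put $U_i:=\operatorname{cl}(X_i+C)$. Then $\langle a,U\rangle$ is the closure of the union of the sets $y(\mu)+C$, where $\mu$ has type $a$. We have
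$$\sum_s y(l,s)=y(\iota_l)+M_{j(l)}+\tfrac{s_l}{l}\,c .$$
The numbers $s_l$ are bounded, and each pair $(j,\iota)$ occurs for arbitrarily large $l$. Hence $y(\iota)+M_j\in\langle A_j,U\rangle$ for every $\iota$ of type $E_j$. This proves (1).

(iv) *Recovering a run.* Let $\mu$ have type $b$ and suppose $y(\mu)\in\Omega_R$. Define a finite multiset $\nu$ by
$$\nu=\mu+\sum_l\nu(l,1)\,\iota_l. \tag{4}$$
This is a downward recursion, because $\iota_l$ contains only tokens created before event $l$. We start it with $\nu=0$ beyond the last event that contributes to $\mu$. Applying $y$ to (4) gives
$$y(\mu)=\sum_l\nu(l,1)M_{j(l)}+hc+ze,$$
where
$$h=\sum_{l,s}\frac{\nu(l,s)}{l}\ge0,\qquad z=\sum_l\sum_{s\ge2}\big(\nu(l,s)-\nu(l,1)\big)\lambda_{l,s}.$$
By (2) we have $h+|z|<R$. In particular $0\le\nu(l,s)<Rl$, so the coefficient of $\lambda_{l,s}$ in $z$ is an integer of modulus less than $Rl$. If some coefficient were nonzero, (3) applied to the last such token would give $|z|\ge R$. Hence $\nu(l,s)=\nu(l,1)$ for all $l$ and $s$.

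Now perform event $l$ exactly $\nu(l,1)$ times, in the order $l=1,2,\dots$. Each token $\sigma$ is produced in $\nu(\sigma)$ copies before it is needed. By (4), later events consume $\nu(\sigma)-\mu(\sigma)$ copies in total. So we obtain a run with final stock $b$. Therefore $y(\mu)=Mx+hc$ for some $x\in S$, and $y(\mu)\in\bar p$.

(v) *Conclusion.* The set $\Omega_R$ is open and satisfies $\Omega_R-C=\Omega_R$. Thus (iv) and weak duality give $\langle b,U\rangle\cap\Omega_R=\bar p\cap\Omega_R$. Every bounded set lies in some $\Omega_R$, which proves the first two assertions.

If $S\neq\emptyset$, then $\emptyset\ne\bar p\ne\mathbb R^q$ by (2). Every boundary point of $\bar p$ lies in some $\Omega_R$, so it is a boundary point of the corresponding set $\langle b,U\rangle$. Hence the supremal set in (ID) is contained in the union from which it is formed. It is therefore the set of weakly maximal points of that union. $\square$

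**Corollary 4.2** *If $C$ is not a half-space and $E=0$, strong duality holds for all $A$, $b$ and $M$.*

*Proof.* The columns of $A$ are nonnegative and nonzero. Taking $u=-\alpha(1,\dots,1)^T$ with $\alpha$ large shows that every weight is admissible. $\square$

**Corollary 4.3** *Suppose that $C$ is not a half-space and $M=0$. Then deciding whether $\bar D=\{+\infty\}$ is Ackermann-complete. In particular, it is decidable but not primitive recursive.*

*Proof.* Every weight is admissible, so $\bar D=\{+\infty\}$ if and only if $S=\emptyset$. Petri net reachability is Ackermann-complete [11, 2, 10], and it reduces to our form as follows. Add a new good $o$ to the target and to the input and output of every activity. Then add one activity without input that produces $o$ together with the initial marking. $\square$

The next example shows that the restrictions on $C$ in Corollary 4.2 and on $\Omega$ in Theorem 4.1 are needed.

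**Example 4.4** Let $A=(2\ \ 1)$, $E=0$, $b=1$ and $M=(0\ \ c)$. Then $\bar p=c+C$, and (1) says that $0\in U\oplus U$ and $c\in U$. If $C$ is a half-space, we get $\bar d=C$, which is the usual integrality gap.

Now let $C=\mathbb R^2_+$ and $c=(1,1)^T$. The sets $\{c,(\lambda,-\lambda)^T,(-\lambda,\lambda)^T\}+C$ with $\lambda>0$ are feasible, and their intersection is $c+C$. Every feasible $U$ contains a point with first coordinate at most $1/2$, and so does every finite intersection of feasible sets. Hence no finite family of prices yields $\bar p$ on the whole plane.

## 5 Analytic sets and conditions on sets of integers

In this section $G\subseteq[0,1]^k$ is effectively analytic. For $t\in[0,1]^k$ we put $\tau_i:=20+t_i$. We first describe $G$ by a counter machine with a recurrence condition, a device familiar from [1].

A *machine* has finitely many counters with values in $\mathbb N$, initially zero. Its instructions are the vertices of a finite directed graph without loops. An instruction does one of the following:

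- It increments a counter.
- It decrements a counter, and blocks if the counter is zero.
- It tests a counter for zero, and blocks if the counter is positive.
- It *reports* the value of a counter $i\le k$.
- It does nothing.

After an instruction the machine follows any outgoing edge. Some instructions, including the initial one $v_0$, are *accepting*. A computation is *accepting* if it executes accepting instructions infinitely often. It has *tolerance* $\rho$ at $t$ if every report of counter $i$ is within distance $\rho$ of $\tau_i\mathbb Z$, for all $i\le k$.

**Lemma 5.1** *There is a machine with the following properties for all $t\in[0,1]^k$. If $t\in G$, it has an accepting computation of tolerance $1$ at $t$. If it has an accepting computation of tolerance $8$ at $t$, then $t\in G$.*

*Proof.* Counter machines can evaluate all computable functions [14], and they can guess a number on a cycle of non-accepting instructions. Our machine works in stages $l=1,2,\dots$.

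In stage $l$ it guesses $(a_l,r_l)$. It checks that the sequence guessed so far lies in $\mathcal T$, and that some point of $[0,1]^k$ is within $2^{-j}$ of $r_j$ for all $j\le l$. It blocks if a check fails. For each $i\le k$ it then reports from counter $i$ an integer nearest to $l(20+r_{l,i})$. Apart from the start, an accepting instruction is passed exactly at the end of each stage.

By compactness, an accepting computation determines a point $t'\in G$, and every point of $G$ arises in this way. Put $\tau_i'=20+t'_i$. The report of counter $i$ in stage $l$ differs from $l\tau'_i$ by at most $\frac12+l2^{-l}\le1$. This proves the first assertion.

Suppose the computation has tolerance $8$ at $t$. Then $\operatorname{dist}(l\tau'_i,\tau_i\mathbb Z)\le9$ for all $l\ge1$. Let $\delta:=|\tau_i'-\tau_i|\le1$. If $\delta>0$, some $l\ge1$ satisfies $|l\delta-\tau_i/2|\le\frac12$, and the distance is then at least $9.5$. Hence $t=t'\in G$. $\square$

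A *system* is a finite list of conditions on finitely many unknown subsets of $\mathbb Z$. The conditions have the following forms, with repeated unknowns allowed:

(a) $P_1\cup P_2\cup P_3\cup P_4=\mathbb Z$;

(b) $d\notin P_1+\dots+P_r$, where $d\in\mathbb Z$ and $1\le r\le3$;

(c) $P_0\subseteq P_1+P_2$.

We require that the unknowns come in quadruples $P,P',\check P,\check P'$, for which the list contains
$$P\cup P'=\mathbb Z,\qquad \check P\cup\check P'=\mathbb Z,\qquad 0\notin P+\check P',\qquad 0\notin P'+\check P. \tag{5}$$
These conditions give the cycle of implications
$$x\in P\ \Rightarrow\ -x\notin\check P'\ \Rightarrow\ -x\in\check P\ \Rightarrow\ x\notin P'\ \Rightarrow\ x\in P.$$
So (5) says precisely that $P'=\mathbb Z\setminus P$, $\check P=-P$ and $\check P'=-P'$. We also require that each condition (c) is accompanied by the condition $0\in P_2$. This has the form (b) for the complement of $P_2$.

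A system has distinguished unknowns $Q_1,\dots,Q_k$. A solution has *tolerance* $\rho$ at $t$ if every element of $Q_i$ is within distance $\rho$ of $\tau_i\mathbb Z$, for all $i$.

**Lemma 5.2** *There is a system with the following properties for all $t\in[0,1]^k$. If $t\in G$, it has a solution of tolerance $2$ at $t$. If it has a solution of tolerance $4$ at $t$, then $t\in G$.*

*Proof.* (i) *The system.* Complements and reflections are available. Hence (b) expresses each of
$$d\in P,\qquad P_1\cap(P_2+d)=\emptyset,\qquad P_1+d\subseteq P_2,\qquad P_1+P_2+d\subseteq P_3,$$
and (a) expresses $P_1\cap P_2\subseteq P_3$ and $P_3\subseteq P_1\cup P_2$. Auxiliary unknowns can therefore name unions, intersections and translates. They can also name $\mathbb N$, the only set $P$ with $0\in P$, $-1\notin P$ and $P+1\subseteq P$. A sum on the left of an inclusion can be replaced by an auxiliary unknown that contains it.

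Take the machine of Lemma 5.1. Let $d_{v,i}\in\{-1,0,1\}$ be the change of counter $i$ under instruction $v$. Introduce unknowns $H_v,L_v,Y_v,K_{v,i}$. A configuration will occupy an interval in $L_v$ whose left end lies in $H_v$, and $K_{v,i}$ will mark the value of counter $i$ in that interval. For all instructions $v$, edges $v\to v'$ and counters $i$, impose:

(R1) $0\in H_{v_0}$, $\ 0\in K_{v_0,i}$ and $H_v\subseteq L_v\cap\mathbb N$.

(R2) $0\in Y_v$, $\ H_v\subseteq\big(\bigcup_{v\to v''}H_{v''}\big)-Y_v$ and $H_v\cap H_{v'}=\emptyset$. If $v$ is not accepting, also $Y_v\subseteq-\mathbb N$.

(R3) $\big(L_{v'}\cap(L_v+Y_v)\big)+1\subseteq L_{v'}$.

(R4) $L_{v'}\cap(K_{v,i}+Y_v+d_{v,i})\subseteq K_{v',i}$.

(R5) If $v$ decrements $i$, then $K_{v,i}\cap H_v=\emptyset$. If $v$ tests $i$ for zero, then $K_{v,i}\cap(L_v+1)=\emptyset$. If $v$ reports $i$, then $H_v\cup K_{v,i}\subseteq Q_i$.

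These conditions can be written as a system. Form (c) is needed only in (R2), with $P_2=-Y_v$.

(ii) *From a solution to a computation.* Take a solution of tolerance $4$. By (R1) and (R2) there are a path $v_0\to v_1\to\cdots$ and numbers $\beta_j\in H_{v_j}$ with $\beta_0=0$ and $0\ne\beta_{j+1}-\beta_j\in Y_{v_j}$. All $\beta_j$ are nonnegative, and $\beta_{j+1}<\beta_j$ unless $v_j$ is accepting. So infinitely many $v_j$ are accepting.

Put $I_j:=\{\beta_j,\dots,\beta_j+j\}$. We claim that $I_j\subseteq L_{v_j}$. The left end always lies in $L_{v_j}$ by (R1). If $I_j\subseteq L_{v_j}$, then $j+1$ applications of (R3) give the remaining points of $I_{j+1}$.

Next we show by induction that the path can be executed, and that the value $n_{j,i}\in\{0,\dots,j\}$ of counter $i$ before step $j$ satisfies $\beta_j+n_{j,i}\in K_{v_j,i}$. For $j=0$ this is (R1). If it holds for $j$, then (R5) and $I_j\subseteq L_{v_j}$ show that $v_j$ does not block. Thus $\beta_{j+1}+n_{j+1,i}\in I_{j+1}$, and (R4) completes the step.

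Every report of counter $i$ is a difference of two elements of $Q_i$. The computation therefore has tolerance $8$, and $t\in G$.

(iii) *From a computation to a solution.* Let $t\in G$. Take an accepting computation $(v_j)$ of tolerance $1$, with counter values $n_{j,i}$. Cut $\mathbb N$ into finite blocks by cutting after each $j$ for which $v_j$ is accepting. The first block is $\{0\}$. List the indices block by block, each block in decreasing order, and write $l\prec j$ if $l$ is listed before $j$.

Set $\beta_0=0$. Along the list, choose integers $\beta_j$ within distance $1$ of every $\tau_i\mathbb Z$ such that
$$\beta_j>j+2+2\sum_{l\prec j}(\beta_l+l)\qquad(j\ne0). \tag{6}$$
Dirichlet's simultaneous approximation theorem provides arbitrarily large integers with the required distance property. If $v_j$ is not accepting, then $j+1\prec j$, so $\beta_{j+1}<\beta_j$. By (6), distinct intervals $I_j=\{\beta_j,\dots,\beta_j+j\}$ have distance greater than $1$. We also claim that
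$$l\ne l',\quad x\in I_l,\quad x'\in I_{l'},\quad |x+\beta_{j+1}-\beta_j-x'|\le1\quad\Longrightarrow\quad l=j,\ l'=j+1. \tag{7}$$
Indeed, the number $\Delta:=\beta_l+\beta_{j+1}-\beta_j-\beta_{l'}$ satisfies $|\Delta|\le\max\{l,l'\}+1$. Terms of $\Delta$ cancel only if $l=j$ or $l'=j+1$. Suppose that not all terms cancel, and let $J$ be the largest remaining index. Then $\max\{l,l'\}\le J+1$. Applying (6) to the remaining index that is listed last gives $|\Delta|>J+2$, a contradiction.

Now let $j$ range over the indices with $v_j=v$, and define
$$H_v:=\{\beta_j\},\qquad L_v:=\bigcup I_j,\qquad Y_v:=\{0\}\cup\{\beta_{j+1}-\beta_j\},\qquad K_{v,i}:=\{\beta_j+n_{j,i}\}.$$
Let $Q_i$ consist of all integers within distance $2$ of $\tau_i\mathbb Z$. Conditions (R1), (R2) and (R5) follow from the construction and the separation of the intervals.

In (R3) and (R4) we have $v\ne v'$, so the two intervals involved are different. The element $0\in Y_v$ contributes nothing. By (7), the element $\beta_{j+1}-\beta_j$ only leads from $I_j$ to $I_{j+1}$. Hence every point on the left of (R3) has the form $\beta_{j+1}+a+1$ with $0\le a\le j$. Every point on the left of (R4) has the form $\beta_{j+1}+n_{j+1,i}$. In both cases $v_{j+1}=v'$, so both inclusions hold. $\square$

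## 6 Problems with a single admissible weight

We can now show that two weights in Theorem 4.1 cannot be replaced by one.

**Theorem 6.1** *Suppose that $C$ is not a half-space, and let $G\subseteq[0,1]^k$ be analytic. There are $A,E,b$ and an affine map $t\mapsto M(t)$ such that the following hold for all $t\in[0,1]^k$.*

(i) *The set $S$ is nonempty and exactly one weight is admissible. The value $\bar P\subseteq\mathbb R^q$ is independent of $t$ and contains $c$.*

(ii) *If $t\in G$, then $\bar D=\bar P=\langle b,U\rangle$ for some $U\in T$.*

(iii) *If $t\notin G$, then $0.99\,c\in\bar d\setminus\bar p$. In particular $\bar D\ne\bar P$.*

*If $C=\mathbb R^2_+$, $c=(1,1)^T$ and $G$ is effectively analytic, then the coefficients are rational and can be computed from a decision procedure for $\mathcal T$.*

*Proof.* By Proposition 2.2 (i) we may assume that $G$ is effectively analytic, and fix the additional parameter afterwards. Take the system of Lemma 5.2. Until step e), let $C=\mathbb R^2_+$, $c=(1,1)^T$ and $e=(1,-1)^T$. Then $C=\{ze+hc\mid h\ge|z|\}$.

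a) *The problem.* We specify the goods by their prices and the activities by their inclusions (1). There is a good $W$, and the target $b$ is one unit of $W$. There is a good $U_P$ for every unknown $P$ of the system.

We use the following abbreviation. Let $X\subseteq\mathbb R$ be a finite union of progressions $\alpha+\delta\mathbb N$, and let $V,V'$ be sums of prices, with $V$ possibly the empty sum. Then "$V+Xe+hc\subseteq V'$" means that for each progression we introduce a new good $F$ and three activities
$$C+\alpha e\subseteq F,\qquad F+\delta e\subseteq F,\qquad (V\oplus F)+hc\subseteq V'.$$
Prices for these new goods exist exactly when the abbreviated inclusion is true.

Put $\Lambda:=\{0\}\cup(8\mathbb Z+2)$. The side conditions are:

(D1) $(\mathbb Z\setminus\{0\})e\subseteq W$.

(D2) $U_P-(\mathbb Z\setminus\Lambda)e\subseteq W$, for each unknown $P$.

(D3) $(8\mathbb Z+2)e\subseteq U_{P_1}\oplus U_{P_2}\oplus U_{P_3}\oplus U_{P_4}$, for each condition (a).

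(D4) $(U_{P_1}\oplus\dots\oplus U_{P_r})-(8d+2r)e\subseteq W$, for each condition (b).

(D5) $U_{P_0}+2e\subseteq U_{P_1}\oplus U_{P_2}$, for each condition (c).

(D6) $U_{Q_i}+(8\tau_i\mathbb Z-g)e+\frac12c\subseteq W$, for each $i\le k$ and $g\in\frac12\mathbb Z\cap[19,141]$.

Simulating unions by sums on residue classes is an idea of Jeż and Okhotin [8]. The parameter $t$ enters only through the steps $\pm8\tau_ie$ in (D6), so the costs are affine in $t$.

b) *Proof of (i).* The weight $(\frac12,\frac12)^T$ is admissible, with $u=0$. The activities with steps $\pm e$ in (D1) force $\langle w,e\rangle=0$, so no other weight is admissible.

No activity consumes $W$. A run with final stock $b$ therefore contains exactly one activity that produces $W$, and this activity consumes at most three units of the goods $U_P$. No other activity decreases the total number of such units. The first of them can only arise from (D3), which creates four. Hence the run creates none, and $W$ is produced by (D1). Each auxiliary good can be removed only by its own third activity, so exactly one auxiliary unit is created. It follows that $M(t)[S]=(\mathbb Z\setminus\{0\})e$ and
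$$\bar p=W_0:=(\mathbb Z\setminus\{0\})e+C .$$
The point $hc$ lies in $W_0$ exactly when $h\ge1$. This proves (i).

c) *Proof of (ii).* Take a solution of the system of tolerance $2$ at $t$, and set
$$W:=W_0,\qquad U_P:=\big(\{0\}\cup(8P+2)\big)e+C .$$
Conditions (D1) and (D2) are immediate. For (D3), take $(8x+2)e$ from a summand whose unknown contains $x$, and take $0$ from the others.

For (D4), a sum of $r\le3$ elements of $\Lambda$ is congruent to $2r$ modulo $8$ only if all its terms are nonzero. The value $8d+2r$ is then excluded by (b). Condition (D5) follows from (c) and $0\in P_2$.

In (D6), every element of $\{0\}\cup(8Q_i+2)$ is within distance $18$ of $8\tau_i\mathbb Z$, while $g$ has distance at least $19$ from this set. So the left side is generated by points $ze+\frac12c$ with $|z|\ge1$, and these lie in $W_0$.

Thus we have feasible prices with $W=\bar p$, and (ii) follows from weak duality.

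d) *Proof of (iii).* Let $\eta:=1/100$. Suppose that some feasible prices satisfy $(1-\eta)c\notin W$. We show that $t\in G$.

For $U\in\mathcal F$ let $\varphi_U(z):=\inf\{h\mid ze+hc\in U\}$. Then $\varphi_U(z)\le\varphi_U(z')+|z-z'|$, and $\oplus$ corresponds to infimal convolution. We write $\varphi_P$ for $\varphi_{U_P}$. Our assumption is that $\varphi_W(0)>1-\eta$.

By (D2) we have $\varphi_P(a)>1-\eta$ for all $a\in\mathbb Z\setminus\Lambda$. No two elements of $\Lambda$ are consecutive integers. The Lipschitz estimate on each interval $[a,a+1]$ therefore gives
$$\varphi_P(z)+\eta>\min\{\operatorname{dist}(z,\Lambda),\tfrac12\}\qquad(z\in\mathbb R). \tag{8}$$
This implies a rounding property.

> $(*)$ Let $a\in\mathbb Z$, $1\le r\le4$ and $0\le\gamma\le10\eta$. If $ae+\gamma c\in U_{P_1}\oplus\dots\oplus U_{P_r}$, then $a=a_1+\dots+a_r$ with $a_l\in\Lambda$ and $\varphi_{P_l}(a_l)\le2\gamma+10\eta$.

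To see this, choose real numbers $z_l$ with sum $a$ and $\sum_l\varphi_{P_l}(z_l)<\gamma+\eta$. The numbers $h_l:=\varphi_{P_l}(z_l)+\eta$ are positive by (8), and their sum is less than $\gamma+5\eta<\frac12$. Again by (8), there are $a_l\in\Lambda$ with $|a_l-z_l|\le h_l$. The integer $\sum_l a_l$ differs from $a$ by less than $\frac12$, so it equals $a$. Finally $\varphi_{P_l}(a_l)\le2h_l$, which proves $(*)$.

For each unknown, define two sets of integers:
$$\underline P:=\{x\mid\varphi_P(8x+2)\le10\eta\}\ \subseteq\ \overline P:=\{x\mid\varphi_P(8x+2)\le30\eta\}.$$

Conditions (a) hold for the sets $\underline P$. Indeed, apply $(*)$ with $\gamma=0$ to (D3). Four elements of $\Lambda$ can add up to $8x+2$ only if exactly one of them is nonzero.

Conditions (b) hold for the sets $\overline P$. Otherwise (D4) would give $\varphi_W(0)\le90\eta<1-\eta$.

In particular the sets $\overline P$ satisfy (5). So for each complementary pair of unknowns the larger sets are disjoint, while the smaller sets already cover $\mathbb Z$. Hence $\underline P=\overline P$ for every unknown.

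Conditions (c) hold as well. Let $x\in\underline{P_0}$. By (D5) and $(*)$ with $\gamma=10\eta$, we can write $8x+4=a_1+a_2$ with $a_l\in\Lambda$ and $\varphi_{P_l}(a_l)\le30\eta$. Both terms must be nonzero, so $x\in\overline{P_1}+\overline{P_2}$.

We have obtained a solution of the system, and it remains to bound its tolerance. Let $x\in\underline{Q_i}$. If $8x+2+8\tau_i\mathbb Z$ met $[19,141]$, then (D6) with the nearest $g$ would give
$$\varphi_W(0)\le10\eta+\tfrac12+\tfrac14<1-\eta .$$
So it does not. Since $8\tau_i\le168$, we get $\operatorname{dist}(8x+2,8\tau_i\mathbb Z)\le27$, and hence $\operatorname{dist}(x,\tau_i\mathbb Z)\le29/8<4$. Lemma 5.2 yields $t\in G$, and (iii) follows.

e) *General cones.* Let $w_1\ne w_2$ be the end points of the intersection of $B_c$ with a line through two weights. Put $\pi y:=(\langle w_1,y\rangle,\langle w_2,y\rangle)^T$. Then $\pi c=(1,1)^T$. The dual cone of $\pi[C]$ is $\mathbb R^2_+$, so $\operatorname{cl}\pi[C]=\mathbb R^2_+$.

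Lift the planar costs by a linear right inverse of $\pi$. Add activities $W+v\subseteq W$ for finitely many vectors $v$ that generate a dense subsemigroup of $\ker\pi$. For instance, take the multiples of a basis by $\pm1$ and $\pm\sqrt2$. These activities force admissible weights to lie in the segment $[w_1,w_2]$, where only the midpoint is admissible by b).

The maps $U\mapsto\operatorname{cl}\pi[U]$ and $U\mapsto\pi^{-1}[U]$ carry feasible prices of either problem to feasible prices of the other. Every feasible $W$ of the lifted problem satisfies $W=\pi^{-1}[\operatorname{cl}\pi[W]]$. So the new set $\bar d$ is the preimage of the planar one. The new set $\bar p$ is $\pi^{-1}[W_0]$. Assertions (i)–(iii) follow. $\square$

The class of sets in Theorem 6.1 cannot be enlarged.

**Proposition 6.2** *For fixed $C,A,E,b$, the set of matrices $M$ with $\bar D=\bar P$ is analytic.*

*Proof.* Every element of $\mathcal F$ is the closure of its interior, and hence of its rational points. So we can code prices by sets $X_i\subseteq\mathbb Q^q$ with $U_i=\operatorname{cl}(X_i+C)$. The codes $X=(X_1,\dots,X_m)$ form a Cantor space.

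The relation $y\in\langle a,U\rangle$ says that for every $l\ge1$ some sum $s$, with $a_i$ terms from each $X_i$, satisfies $\operatorname{dist}(y-s,C)<1/l$. This is a Borel condition on $(y,X)$. Condition (1) needs to be tested only on the countably many such sums of type $E_j$, so it is Borel in $(M,X)$. The condition $y\in\bar p$ is Borel in $M$.

Finally, $\bar d=\bar p$ if and only if each $y\in\mathbb Q^q$ either lies in $\bar p$ or lies outside $\langle b,U\rangle$ for some feasible code $X$. This describes a countable intersection of analytic sets. $\square$

**Corollary 6.3** *For $C=\mathbb R^2_+$ and rational data, deciding whether $\bar D=\bar P$ is $\Sigma^1_1$-complete. It remains so for feasible problems with exactly one admissible weight.*

*Proof.* For such data the Borel conditions in the preceding proof are arithmetical, which gives membership in $\Sigma^1_1$. Hardness follows from Theorem 6.1 with $k=0$ and Proposition 2.2 (ii). $\square$

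**Remark 6.4** Choosing a set $G$ that is not Borel shows that, for suitable fixed $A,E,b$, no Borel condition on $M$ is necessary and sufficient for strong duality. By Corollary 6.3, neither the absence nor the presence of a gap can always be established by a finite certificate that an algorithm checks. Both conclusions hold for problems whose linear relaxations satisfy the primal and dual feasibility assumptions of [12, Theorem 7.5 (i)].

**Remark 6.5** The examples of Theorem 6.1 use activities with inputs, as they must by Corollary 4.2. We do not claim that the same behaviour occurs among the special problems constructed in Remark 3.3.
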